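\documentclass[a4paper,10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Dev}{\operatorname{Dev}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{Multidimensional Balanced Allocation Against an Oblivious Adversary:\\
Multiple Choice \& $(1+\beta)$ Processes with Any Number of Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $m$ unit balls are placed into $n$ bins, the gap between the maximum and the average load is $O(\ln\ln n)$ with two random choices and $O(\ln(n)/\beta)$ with $1+\beta$ choices, however large $m$ is. Narang, Dutta and Bhattacherjee sought the same guarantees in every coordinate for random $D$-dimensional balls. Their rule does not provide them: its expected gap can be of order at least $\sqrt{m/n}$. We prove gap bounds independent of $m$ for different rules, and we need no distribution on the balls. The input is any sequence of bounded vectors fixed in advance and revealed online. The rules may use the whole history, and the bounds hold at each fixed time, in expectation and with high probability.

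The first part treats two choices. For balls in $[0,1]^D$ with coordinate sum at most $f$, where $f\ge1$ and $D\le e^{n^{1/3}}$, there is a rule with gap $O(\ln\ln n+f\ln(nD)/\ln n)$. In polynomial dimension this is $O(\ln\ln n+f)$. The bound is optimal for bounded $f$. This rule comes from a minimax argument and is not claimed to be efficient.

The second part treats $1+\beta$ choices. For balls of Euclidean norm at most one, with entries of either sign and in any dimension, a polynomial time rule keeps every load within $O(\ln(nD)/\beta)$ of its average. This is optimal for all $n\ge2$, all $D$ and all $\beta\le1/2$.
\end{abstract}

\section{Introduction}

In the $d$-choice process, each ball samples $d$ of the $n$ bins uniformly at random and must be placed in one of them. Azar, Broder, Karlin and Upfal~\cite{abku} showed that for $n$ balls and $d\ge2$, using the least loaded sample gives maximum load $\ln\ln n/\ln d+O(1)$ with high probability (w.h.p.). Berenbrink, Czumaj, Steger and V\"ocking then showed that the imbalance does not accumulate.

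\begin{theorem}[\cite{bcsv}]
Fix $d\ge2$. For every $m$, if $m$ unit balls are each placed in the least loaded of $d$ uniform samples, then w.h.p.\ the maximum load is at most $m/n+\ln\ln n/\ln d+O(1)$.
\end{theorem}

Peres, Talwar and Wieder~\cite{ptw} proved that the gap remains independent of $m$ when only a $\beta$ fraction of the balls gets a second choice. It is then $O(\ln(n)/\beta)$.

Many loads are vectors. A job uses several resources, and a document contributes to the index of every word it contains. Broder and Mitzenmacher~\cite{bm} introduced multidimensional balanced allocation for such problems, with uniformly random sparse $0$-$1$ vectors as balls. Narang, Dutta and Bhattacherjee~\cite{ndb} asked for three further things: any number of balls, non-uniform inputs, and the $(1+\beta)$ process. They state expected gaps $O(\ln\ln n)$ and $O(\ln(n)/\beta)$ for the rule that compares the total loads of the sampled bins. That rule ignores which coordinates a ball occupies, and Proposition~\ref{prop:sum} shows that these statements fail for it.

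We show that other rules achieve gaps independent of $m$, even on worst-case input sequences. The difficulty is that a rule can move load only in the direction of the current ball. When the imbalance is orthogonal to that direction, every decision increases it. For random inputs one can average over the next direction to obtain a restoring drift. For a fixed arbitrary sequence there is no such average, so we control the distribution of the loads as a whole.

\subsection{Model for Balls and Bin Selection}

There are $n\ge2$ bins. The balls $v_1,v_2,\ldots\in\RR^D$ are fixed before the process starts (an \emph{oblivious adversary}) and are revealed one at a time. In the \emph{$d$-choice process}, each ball comes with $d$ independent uniform bins. In the \emph{$(1+\beta)$ process}, it comes with two independent uniform bins with probability $\beta$, and with one otherwise. All samples are independent.

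A \emph{rule} places each ball, whole and irrevocably, in one of its sampled bins. It may use the parameters of the problem, the current ball, the entire past and private randomness. It knows neither the future balls nor their number.

The load after $t$ balls is the matrix $L(t)\in\RR^{n\times D}$ whose row $L_i(t)$ is the sum of the balls in bin $i$. For a matrix $x=(x_i^a)$, let $\bar x$ be the average of its rows, and put
\[
\Gap(x)=\max_{i,a}\,(x_i^a-\bar x^a),\qquad \Dev(x)=\max_{i,a}\,|x_i^a-\bar x^a|.
\]
Then $\Gap\le\Dev\le n\Gap$. For an integer $1\le f\le D$, let
\[
\mathcal B_f=\Big\{v\in[0,1]^D:\ \sum_a v^a\le f\Big\}.
\]
This set contains all $0$-$1$ balls with at most $f$ populated dimensions. Random sequences of such balls, uniform or not, are covered by conditioning on the sequence.

We write $z^+=\max(z,0)$, $z^-=\max(-z,0)$ and $\|X\|_{L^q}=(\EE|X|^q)^{1/q}$. The letter $C$ and the implied constants are absolute unless stated otherwise.

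\subsection{Summary of Key Results \& Techniques}

Table~\ref{tab} lists the bounds. None of the upper bounds depends on $m$.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Process} & \textbf{Oblivious input} & \textbf{Upper bound} & \textbf{Lower bound, any rule}\\
\hline
$d$-choice, & $v_t\in\mathcal B_f$, & $O\big(\ln\ln n+f\frac{\ln(nD)}{\ln n}\big)$ & $\Omega\big(\ln\ln n+\frac{\ln D}{\ln n}\big)$\\
fixed $d\ge2$ & $n\ge3$, $D\le e^{n^{1/3}}$ & Theorem~\ref{thm:two} & Proposition~\ref{prop:lowtwo}\\
\hline
$(1+\beta)$ & $\|v_t\|_2\le1$, & $O\big(\frac{\ln(nD)}{\beta}\big)$, also for $\Dev$ & $\Omega\big(\frac{\ln(nD)}{\beta}\big)$ if $\beta\le\frac12$\\
 & any signs, any $D$ & Theorem~\ref{thm:beta} & Proposition~\ref{prop:lowbeta}\\
\hline
\end{tabular}
\caption{Bounds on the expected gap. Each lower bound uses a particular input and length.}
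\label{tab}
\end{table}

Thus, in polynomial dimension, the scalar bound $O(\ln\ln n)$ holds for arbitrary balls with up to $\ln\ln n$ populated dimensions. The scalar bound $O(\ln(n)/\beta)$ holds for arbitrary balls of Euclidean norm at most one.

For two choices, we construct one random matrix $Z$, independent of time and of the input. We then keep a constant multiple of $L(t)$ below $Z$ in expectation for \emph{all} convex Lipschitz potential functions of the imbalance at once (Theorem~\ref{thm:dom}). The upper tails of the entries of $Z$ fall doubly exponentially over the relevant range, which produces the term $\ln\ln n$. Only a few bins can lie where the density is steep, and two choices almost always suffice to avoid them.

For the $(1+\beta)$ process, we solve online vector balancing with nearly fair coins (Lemma~\ref{lem:split}). For any prescribed $q\ge2$, coins of bias at most $\delta$ suffice to keep the $L^q$ norm of the imbalance in every direction at $O(q/\delta)$, in every dimension and for all time. Linear feedback would do this, but it occasionally asks for too large a bias. We pass the excess to a second, gentler feedback loop, pass its excess to a third, and so on. The contributions of these loops turn out to be summable.

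\section{Related Work}

For scalar weighted balls, Talwar and Wieder~\cite{tw07,tw14} and Peres, Talwar and Wieder~\cite{ptw} proved gap bounds independent of $m$. These include $O(\ln\ln n)$ for suitable weight distributions, and they assume i.i.d.\ weights.

For vector balls, Broder and Mitzenmacher~\cite{bm} obtained a gap of $O(\ln\ln(nD))$ for uniformly random sparse balls in a lightly loaded regime. For large $f$, our bound does not supersede theirs in that regime. Aru, Narayanan, Scott and Venkatesan~\cite{ansv} studied a two-choice inner product rule for i.i.d.\ vectors. They bounded the largest imbalance up to time $m$ by $O(\ln m)$, with a constant that depends on $n$, $D$ and the distribution. We know of no earlier gap bound independent of $m$ for arbitrary vector sequences in either process.

The closest work on arbitrary sequences is in online discrepancy. There are then two bins, and both are always available. Alweiss, Liu and Sawhney~\cite{als} introduced a walk with linear feedback, which our first feedback loop follows. Its bias can be kept small for $m$ steps by lowering the gain, but the resulting bound grows with $\ln m$. Kulkarni, Reis and Rothvoss~\cite{krr} made every prefix sum $O(1)$-subgaussian, and Aden-Ali~\cite{aden} did so in linear time. Neither guarantee is attainable with nearly fair coins, since $k$ consecutive coins then agree with probability $e^{-O(k)}$. Subgaussian tails would also give only $O(\sqrt{\ln n})$ for a maximum over $n$ bins. Walks that preserve a reference distribution appear in~\cite{lss,aden,at-bf}. Balancing of random sparse vectors is studied in~\cite{at-iid,wengiel}.

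We use several further ideas from the literature. The convex majorant in Lemma~\ref{lem:step} is a version, for functions, of Banaszczyk's transformation of convex bodies~\cite{ban}, which also underlies~\cite{krr}. Ercan~\cite{ercan} uses separation and compactness to obtain a single offline signing distribution that works for all convex costs. We use that argument at every time step. Inequality~\eqref{eq:energy} is the energy bound for the least mean squares filter~\cite{hsk}, and sums of saturated linear feedbacks are classical in control theory~\cite{ssy}. Reducing many bins to two by a binary tree is standard in multicolor discrepancy; see~\cite{ds,bjmss}.

\section{Symmetric $d$-choice Process}

For the upper bound we use two of the samples and ignore the rest. Throughout Sections~\ref{sec:spec} and~\ref{sec:upper}, $n\ge3$, all balls lie in $\mathcal B_f$, and
\[
\kappa=10^{-6},\qquad h=3\kappa,\qquad \tau=100,\qquad \ell=\frac{4\ln n}{f}.
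\]

\subsection{Markov Chain Specification}\label{sec:spec}

Our rule makes $L(t)$ a time-inhomogeneous Markov chain. Given $v_1,\ldots,v_{t-1}$, the matrix $L(t-1)$ takes values in a finite set $\mathcal X$. Step $t$ uses a \emph{decision table} $\pi_t\in[0,1]^{\mathcal X\times[n]^2}$ that depends only on $v_1,\ldots,v_t$:
\begin{itemize}
\item Sample $(i,j)$ uniformly from $[n]^2$.
\item Place $v_t$ in bin $i$ with probability $\pi_t(L(t-1),i,j)$, and in bin $j$ otherwise.
\end{itemize}
The tables are chosen in Theorem~\ref{thm:dom}, by comparison with a reference distribution that we now define.

Let $\mathcal K$ be the set of matrices $w\in[0,\ell]^{n\times D}$ such that
\begin{equation}\label{eq:K}
\sum_{i\in S}\sum_{a\in A}w_i^a\le 8|S|\ln\frac{en}{|S|}
\qquad\text{for all } S\subseteq[n],\ A\subseteq[D]\text{ with } |S|>\sqrt n,\ |A|=f.
\end{equation}
Define
\begin{equation}\label{eq:V}
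V(x)=\max_{w\in\mathcal K}\sum_{i,a}\big(w_i^ax_i^a-w_i^a\ln w_i^a+w_i^a\big)-\frac1f\sum_{i,a}x_i^a .
\end{equation}
The set $\mathcal K$ is compact and convex, and it contains $[0,2/f]^{n\times D}$. By strict concavity, the maximizer $w(x)$ is unique, and so it is continuous in $x$. Its entries are positive, because $-z\ln z$ has infinite slope at $0$. Hence $V$ is convex and continuously differentiable, with
\[
\partial V/\partial x_i^a=w_i^a(x)-1/f .
\]
Taking $w_i^a=(2/f)\one_{\{x_i^a>0\}}$ in~\eqref{eq:V} shows that $V(x)-\frac1f\sum_{i,a}|x_i^a|$ is bounded below. We may therefore let $Z$ be a random matrix with density proportional to $e^{-V}$. All its moments are finite.

A \emph{potential} is a convex Lipschitz function $\Phi:\RR^{n\times D}\to\RR$ that does not change when the same vector is added to every row. An example is $(\Gap-R)^+$ for any real $R$.

For a ball $v\in\mathcal B_f$, let $u_i$ be the matrix with $v$ in row $i$ and zeros elsewhere, and put $W_i(x)=\ip{w(x)}{u_i}$. The derivative of $V$ in direction $u_i$ is $W_i-\alpha$, where $\alpha=\frac1f\sum_av^a\le1$.

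\subsection{Upper Bound on the Gap}\label{sec:upper}

We first show that the slopes of $V$ change slowly, and that few of them are large.

\begin{lemma}\label{lem:slope}
Let $x\in\RR^{n\times D}$.
\begin{enumerate}
\item[(a)] If $u\in[0,1]^{n\times D}$ and $s\ge0$, then
$\ip{w(x)}{u}\le\ip{w(x+su)}{u}\le e^s\ip{w(x)}{u}$.
\item[(b)] For every ball $v\in\mathcal B_f$ and every $y\ge0$, at most $ne^{1-y/8}$ bins have $W_i(x)\ge y$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Assume $u\ne0$. Write $w=w(x)$, $w'=w(x+su)$, $W=\ip wu$ and $W'=\ip{w'}u$. With entrywise logarithms, optimality gives
\[
\ip{x-\ln w}{w'-w}\le0,\qquad \ip{x+su-\ln w'}{w-w'}\le0 .
\]
Let $J(p,p')=(p'-p)\ln(p'/p)$. Adding the two inequalities gives $\sum_{i,a}J(w_i^a,w_i'^a)\le s(W'-W)$. The function $J$ is nonnegative, jointly convex and homogeneous of degree one, so it is subadditive. Therefore
\[
J(W,W')\le\sum_{i,a}u_i^a\,J(w_i^a,w_i'^a)\le s(W'-W).
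\]
This forces $W'\ge W$, and then $\ln(W'/W)\le s$.

(b) Inequality~\eqref{eq:K} also holds when $1\le|S|\le\sqrt n$, since its left side is then at most $|S|f\ell=4|S|\ln n$. For nonnegative numbers $c_a$, the sum $\sum_av^ac_a$ is at most the sum of the $f$ largest $c_a$. Hence $\sum_{i\in S}W_i\le8|S|\ln(en/|S|)$ for every nonempty $S$. Apply this to $S=\{i:W_i\ge y\}$.
\end{proof}

The next lemma collects the estimates needed on a single line. Its proof is in Appendix~\ref{app:line}.

\begin{lemma}\label{lem:line}
Let $\rho$ be a positive, continuously differentiable probability density on $\RR$ with $-(\ln\rho)'=W-\alpha$. Suppose that $0<\alpha\le1$, and that $0\le W(s)\le W(s+z)\le e^zW(s)$ for all $s$ and all $z\ge0$. Let $g$ be bounded and nondecreasing, and put
\[
\hat g(s)=g(s+h),\qquad \check g(s)=g(s-h),\qquad r(s)=e^{1-\max(W(s),\tau)/8}.
\]
Then each of the integrals
\[
\int_{W<\tau}(\hat g-\check g)\,\rho,\qquad \int_{W\ge\tau}\check g^-\rho,\qquad \int r\,(\hat g^++g^-)\,\rho
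\]
is at most $\frac1{40}\int|g|\rho$.
\end{lemma}

We now bound the effect of one greedy step on an arbitrary potential. The bound must itself be a potential, so that it can be used in an induction.

\begin{lemma}\label{lem:step}
For every potential $\Phi$ and every ball $v\in\mathcal B_f$, there is a potential $\Psi$ such that $\EE\Psi(Z)\le\EE\Phi(Z)$ and, for all $x$,
\begin{equation}\label{eq:major}
\frac1{n^2}\sum_{i,j}\min\{\Phi(x+\kappa u_i),\Phi(x+\kappa u_j)\}\le\Psi(x).
\end{equation}
\end{lemma}
\begin{proof}
Assume $v\ne0$, since otherwise $\Psi=\Phi$ works. Let $\varphi_{ij}(x,s)=\Phi\big(x+\kappa u_j+s\kappa(u_i-u_j)\big)$, and define
\[
\Psi_{ij}(x)=\min_{-1\le s\le1}\max\{\varphi_{ij}(x,s),\varphi_{ij}(x,s+1)\},\qquad
\Psi=\frac1{n^2}\sum_{i,j}\Psi_{ij}.
\]
Minimizing a jointly convex function over $s$ in an interval preserves convexity in $x$. The Lipschitz and invariance properties are also preserved, so $\Psi$ is a potential. The interval $[s,s+1]$ contains $0$ or $1$, so convexity in $s$ gives $\Psi_{ij}(x)\ge\min\{\varphi_{ij}(x,0),\varphi_{ij}(x,1)\}$. This proves~\eqref{eq:major}. Replacing $s$ by $-s$ shows that $\Psi_{ij}=\Psi_{ji}$.

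Let $g_i(x)$ be the right derivative of $\Phi$ at $x$ in direction $u_i$. Put $\hat g_i=g_i(x+hu_i)$ and $\check g_i=g_i(x-hu_i)$, so that $\check g_i\le g_i\le\hat g_i$. At almost every $x$ the function $\Phi$ is differentiable, and its invariance then gives $\sum_ig_i=0$. Fix such an $x$.

Take $s=1$ in the definition of $\Psi_{ij}$. The two points involved are $x+\kappa u_i$ and
\[
x+2\kappa u_i-\kappa u_j=\tfrac23(x+hu_i)+\tfrac13(x-hu_j).
\]
By convexity,
\[
\Delta_{ij}:=\frac{\Psi_{ij}(x)-\Phi(x)}{\kappa}\le\max\{\hat g_i,\ 2\hat g_i-\check g_j\}.
\]
Since $\Delta_{ij}=\Delta_{ji}$, we may order each pair as we like.

\begin{itemize}
\item \textbf{Case 1:} $W_i<\tau$ and $W_j<\tau$. Order the pair so that $g_i\le g_j$. Then $2g_i-g_j\le g_i$, so
\[
\Delta_{ij}\le\min(g_i,g_j)+2(\hat g_i-\check g_i)+2(\hat g_j-\check g_j).
\]
\item \textbf{Case 2:} otherwise. Order the pair so that $W_j\ge\max(W_i,\tau)$. Since $\min(g_i,g_j)\ge-g_i^--\check g_j^-$,
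\[
\Delta_{ij}\le2\hat g_i^++\check g_j^-\le\min(g_i,g_j)+2(\hat g_i^++g_i^-)+2\check g_j^- .
\]
By Lemma~\ref{lem:slope}(b), a given $i$ has at most $nr_i$ such partners $j$, where $r_i=e^{1-\max(W_i,\tau)/8}$.
\end{itemize}

The term common to both cases provides the drift. Because $\sum_jg_j=0$,
\[
\frac1{n^2}\sum_{i,j}\min(g_i,g_j)=-\frac1{2n^2}\sum_{i,j}|g_i-g_j|\le-\frac1{2n}\sum_i|g_i| .
\]
Each unordered pair occurs at most twice in the sum defining $\Psi$. Hence
\[
\frac{\Psi-\Phi}{\kappa}\le\frac1n\sum_i\Big[-\frac{|g_i|}2+4(\hat g_i-\check g_i)\one_{\{W_i<\tau\}}+4\check g_i^-\one_{\{W_i\ge\tau\}}+4r_i(\hat g_i^++g_i^-)\Big].
\]
Integrate the $i$th term against the density of $Z$, first along the lines parallel to $u_i$. On each such line, $g_i$ is bounded and nondecreasing. By Lemma~\ref{lem:slope}(a), the conditional density on the line satisfies the hypotheses of Lemma~\ref{lem:line} with $W=W_i$. The $i$th term therefore has expectation at most $(-\frac12+\frac{12}{40})\,\EE|g_i(Z)|\le0$.
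\end{proof}

Different potentials call for different greedy steps. A single randomized step serves all of them.

\begin{theorem}\label{thm:dom}
There is a two-choice rule such that, for every fixed sequence of balls in $\mathcal B_f$, every $t\ge0$ and every potential $\Phi$,
\[
\EE\,\Phi(\kappa L(t))\le\EE\,\Phi(Z).
\]
\end{theorem}
\begin{proof}
The distribution of $Z$ is invariant under permutations of the rows, so the rows of $\EE Z$ are equal. Jensen's inequality gives $\Phi(0)=\Phi(\EE Z)\le\EE\Phi(Z)$, which is the case $t=0$.

Suppose that $\pi_1,\ldots,\pi_{t-1}$ have been chosen and that the claim holds at time $t-1$. For a candidate table $\pi$ at step $t$, put
\[
c(\pi,\Phi)=\EE_\pi\Phi(\kappa L(t))-\EE\Phi(Z).
\]
This is affine in $\pi$ and linear in $\Phi$, and it is determined by $v_1,\ldots,v_t$.

Given $\Phi$, let $\pi$ pick the sampled bin that gives the smaller value of $\Phi(\kappa L(t))$. Take $\Psi$ from Lemma~\ref{lem:step} for the ball $v_t$. The induction hypothesis, applied to $\Psi$, gives
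\[
\EE_\pi\Phi(\kappa L(t))\le\EE\Psi(\kappa L(t-1))\le\EE\Psi(Z)\le\EE\Phi(Z).
\]
Thus $\min_\pi c(\pi,\Phi)\le0$ for every potential $\Phi$. Convex combinations of potentials are potentials. So, for any $\Phi_1,\ldots,\Phi_k$, the minimax theorem gives
\[
\min_\pi\max_{l\le k}c(\pi,\Phi_l)=\max_{\Phi\in\operatorname{conv}\{\Phi_1,\ldots,\Phi_k\}}\min_\pi c(\pi,\Phi)\le0 .
\]
The closed convex sets $\{\pi:c(\pi,\Phi)\le0\}$ therefore have the finite intersection property. They lie in a compact cube, so they have a common point. Let $\pi_t$ be the common point of least Euclidean norm. It depends only on $v_1,\ldots,v_t$, so the rule is online.
\end{proof}

It remains to bound the gap of the reference matrix. Time plays no part in this.

\begin{lemma}\label{lem:Z}
Let $n$ exceed a suitable absolute constant, and let $f\ln D\le\sqrt n$. Put
\[
R=\ln(8\ln n)+8f+3f\,\frac{\ln(nD)}{\ln n}.
\]
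Then $\EE(\Gap(Z)-R)^+\le R/n^2$.
\end{lemma}
\begin{proof}
\emph{Step 1: the constraints~\eqref{eq:K} are rarely tight.}
Fix $S$ and $A$ as in~\eqref{eq:K}. Let $j=|S|$, let $u$ be the indicator matrix of $S\times A$, and let $W(x)=\ip{w(x)}u$. By Lemma~\ref{lem:slope}(a),
\[
V(x)-V(x-u\ln2)=\int_0^{\ln2}\big(W(x-su)-j\big)\,ds\ge\frac{W(x)}2-j\ln2 .
\]
Translation invariance of Lebesgue measure gives $\EE e^{V(Z)-V(Z-u\ln2)}=1$. Hence $\EE e^{W(Z)/2}\le2^j$. By Markov's inequality, this constraint is tight at $w(Z)$ with probability at most $2^j(en/j)^{-4j}$.

There are at most $(en/j)^jD^f$ constraints with $|S|=j$. Let $\Omega$ be the set of $x$ for which none of the constraints~\eqref{eq:K} is tight at $w(x)$. Then
\[
\Pr[Z\notin\Omega]\le D^f\sum_{j>\sqrt n}(2e^{-3})^j\le2e^{-\sqrt n}.
\]

\emph{Step 2: comparison with independent entries.}
Define $V_0$ as in~\eqref{eq:V}, with the box $[0,\ell]^{n\times D}$ in place of $\mathcal K$. Let $Z_0$ have density proportional to $e^{-V_0}$. We have $V\le V_0$ everywhere, so $\int e^{-V}\ge\int e^{-V_0}$. For $x\in\Omega$, the point $w(x)$ is a local maximizer over the box, and hence a global one by concavity. So $V=V_0$ on $\Omega$. It follows that
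\[
\Pr[Z\in\Omega,\ \Gap(Z)>R]\le\Pr[\Gap(Z_0)>R].
\]
The entries of $Z_0$ are independent copies of a variable $\xi$ with density proportional to $e^{-\phi}$, where $\phi'(z)=\min(e^z,\ell)-1/f$. We have $\phi'\ge3\ln(n)/f$ to the right of $\ln\ell$, and $\phi'\le-1/(2f)$ to the left of $-\ln(2f)$. So, for $y\ge0$,
\[
\Pr[\xi>\ln\ell+y]\le n^{-3y/f},\qquad \Pr[\xi<-\ln(2f)-2fy]\le e^{-y}.
\]
By the first bound, all entries are at most $\ln\ell+3f\ln(nD)/\ln n$, except with probability $(nD)^{-8}$. The average of $n$ independent standard exponentials exceeds $4$ with probability at most $(2e^{-2})^n\le e^{-n}$. So, by the second bound, all column averages are at least $-\ln(2f)-8f$, except with probability $De^{-n}$. The difference between these two thresholds is $R$. Together with Step~1, for large $n$,
\[
\Pr[\Gap(Z)>R]\le n^{-8}+e^{\sqrt n-n}+2e^{-\sqrt n}\le2n^{-8}.
\]

\emph{Step 3: the expectation.}
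Borell's lemma~\cite{borell} implies that if a log-concave probability measure gives mass at least $3/4$ to a symmetric convex set $B$, then it gives mass at most $3^{-s/2}$ to the complement of $sB$, for all $s\ge1$. Apply this to $B=\{\Dev\le nR\}$, which contains $\{\Gap\le R\}$. We obtain $\EE\Dev(Z)^2=O(n^2R^2)$. By Cauchy--Schwarz, $\EE(\Gap(Z)-R)^+=O(nR\cdot n^{-4})$, which is at most $R/n^2$ for large $n$.
\end{proof}

\begin{theorem}[Two-choice gap]\label{thm:two}
Let $n\ge3$ and $1\le f\le D\le e^{n^{1/3}}$, and put
\[
G=C\Big(\ln\ln n+f\,\frac{\ln(nD)}{\ln n}\Big).
\]
There is a two-choice rule such that, for every fixed sequence of balls in $\mathcal B_f$ and every $m$,
\[
\EE\Gap(L(m))\le G,\qquad \Pr[\Gap(L(m))>G]\le n^{-2}.
\]
\end{theorem}
\begin{proof}
Suppose first that $f\le\ln^2n$ and that $n$ exceeds a suitable absolute constant. Then $f\ln D\le\sqrt n$. Apply Theorem~\ref{thm:dom} to $\Phi=(\Gap-R)^+$. By Lemma~\ref{lem:Z},
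\[
\EE\big(\kappa\Gap(L(m))-R\big)^+\le R/n^2 .
\]
Both claims follow with $2R/\kappa$ in place of $G$.

In the remaining cases, $\ln n=O(\sqrt f)$. The vectors $v_t/\sqrt f$ have Euclidean norm at most one. Apply Theorem~\ref{thm:beta} to them with $\beta=1$; its proof does not use the present section. This gives both claims with the bound $O(\sqrt f\ln(nD))=O(f\ln(nD)/\ln n)$.
\end{proof}

\subsection{Lower Bounds}

\begin{proposition}\label{prop:lowtwo}
Fix $d\ge2$ and let $n\ge3$. For every $d$-choice rule, some finite sequence of unit coordinate vectors gives expected final gap $\Omega(\ln\ln n+\ln D/\ln n)$. The implied constant depends only on $d$.
\end{proposition}
\begin{proof}
A single ball gives gap at least $1/2$. On $n$ copies of one coordinate vector, every online rule has maximum load at least $\ln\ln n/\ln d-O(1)$ with probability $1-o(1)$~\cite{abku}.

For the other term, let $k=\lfloor\ln D/(d\ln n)\rfloor$, and present $k$ copies of each coordinate vector. For a given coordinate, all $dk$ samples equal bin $1$ with probability $n^{-dk}\ge1/D$. These $D$ events are independent, so one of them occurs with probability at least $1-1/e$. The gap is then at least $k(1-1/n)$. Use whichever of the three inputs gives the largest bound.
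\end{proof}

Theorem~\ref{thm:two} is therefore optimal for bounded $f$. It is also optimal for $f=O(\ln\ln n)$ when $D=n^{O(1)}$. The next proposition shows that a rule must look at the contents of the balls.

\begin{proposition}\label{prop:sum}
Let the balls be independent and uniform on $\{(1,0),(0,1)\}$. If the sequence of placements is independent of the sequence of balls, then $\EE\Gap(L(m))\ge\sqrt{m/(32n)}$. This applies to the total load rule of~\cite{ndb}, with ties broken at random or by index, in both processes.
\end{proposition}
\begin{proof}
Condition on the placements, and pick a bin $i$ with at least $m/n$ balls. Let $y=L_i(m)-\bar L(m)$. Then $y^1+y^2\ge0$, so the gap is at least $|y^1-y^2|/2$. The difference $y^1-y^2$ is a weighted sum of independent fair signs. At least $m/n$ of the weights equal $1-1/n\ge1/2$. Khintchine's inequality, with its sharp constant $1/\sqrt2$, gives $\EE|y^1-y^2|\ge\sqrt{m/(8n)}$.
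\end{proof}

\section{$(1+\beta)$ Choice Process}

In this section $0<\beta\le1$, and the balls are arbitrary vectors with $\|v_t\|_2\le1$. The rule has a parameter $q\ge2$.

\subsection{Process Specification}

The rule is built from three parts. A \emph{controller} stabilizes a Gaussian walk by bounded corrections. A \emph{splitter} imitates the controller with coin tosses. A \emph{tree} of splitters chooses the bin.

\paragraph{The controller.}
Let $0<\gamma\le1$. For $k\ge0$ put
\[
\gamma_k=2^{-k-1}\gamma,\qquad \eta_k=\frac{\gamma_k^2}{4q(k+1)}.
\]
Write $[z]_b$ for the point of $[-b,b]$ nearest to $z$. Given real numbers $\xi_1,\xi_2,\ldots$, set $y_t^0=\xi_t$ and $Y_0^k=0$, and define
\begin{equation}\label{eq:cascade}
r_t^k=\eta_k\ip{Y_{t-1}^k}{v_t},\qquad
Y_t^k=Y_{t-1}^k+(y_t^k-r_t^k)v_t,\qquad
y_t^{k+1}=r_t^k-[r_t^k]_{\gamma_k}.
\end{equation}
Level $k$ thus requests the correction $r_t^k$, and the part that exceeds its budget becomes the input of level $k+1$. The total correction granted is
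\[
c_t=\sum_{k\ge0}[r_t^k]_{\gamma_k}.
\]
It is a function of $\xi_1,\ldots,\xi_{t-1}$ and $v_1,\ldots,v_t$, and $|c_t|\le\gamma$. By induction on $k$, we have $y_t^k=0$ and $Y_t^k=0$ for $t\le k$. All sums over $k$ are therefore finite, and summing~\eqref{eq:cascade} gives
\begin{equation}\label{eq:Y}
Y_T:=\sum_{k\ge0}Y_T^k=\sum_{t\le T}(\xi_t-c_t)v_t .
\end{equation}

\paragraph{The splitter.}
A splitter has parameters $\lambda\in[1/3,2/3]$ and $\delta\in(0,1/3]$, and outputs a bit $\chi_t$ for each input $v_t$. Put $\sigma=\sqrt{\pi/2}$, and use the controller with $\gamma=\delta/\sigma$. The splitter stores distributions $\mu_1,\mu_2,\ldots$ on $\RR$. Its step $t$ is as follows.
\begin{itemize}
\item Evaluate $c_t$ at $t^2$ fresh independent draws from $\mu_1\otimes\cdots\otimes\mu_{t-1}$. Let the \emph{bias} $p_t$ be $-\sigma$ times the average of these values. Then $|p_t|\le\delta$.
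\item Set $\chi_t=1$ with probability $\lambda+p_t$, and $\chi_t=0$ otherwise.
\item Let $\mu_t$ be the distribution of $\zeta|N|$. Here $N$ is standard Gaussian, and $\zeta\in\{-1,1\}$ is independent of $N$ with mean $\chi_t-\lambda-p_t$.
\end{itemize}

\paragraph{The tree.}
Starting from $[n]$, divide each set $S$ with $|S|\ge2$ into a first child of size $\lceil|S|/2\rceil$ and a second child of size $\lfloor|S|/2\rfloor$. Give $S$ its own splitter, with independent randomness and parameters
\[
\lambda_S=\frac{\lceil|S|/2\rceil}{|S|},\qquad \delta_S=\frac{\beta}{48\sqrt{|S|}}.
\]
In the \emph{tree process}, each ball starts at the root and descends to a bin. At $S$ it moves to the first child exactly when the splitter of $S$ outputs $1$. A splitter counts only the balls that reach it. Sizes grow by a factor of at least $3/2$ towards the root, so for every bin $i$,
\begin{equation}\label{eq:path}
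\sum_{S\ni i,\ |S|\ge2}|S|^{-1/2}\le\frac{2^{-1/2}}{1-\sqrt{2/3}}<4 .
\end{equation}

\subsection{Upper Bound on the Gap}

\begin{lemma}\label{lem:gauss}
If the $\xi_t$ are independent standard Gaussians, then $\|\ip\theta{Y_T}\|_{L^q}\le17q/\gamma$ for every $T$ and every unit vector $\theta$.
\end{lemma}
\begin{proof}
Fix a level and omit its index. Since $\eta\|v_t\|_2^2\le1$,
\[
\eta\|Y_t\|_2^2-\eta\|Y_{t-1}\|_2^2\le2(y_t-r_t)r_t+(y_t-r_t)^2=y_t^2-r_t^2 .
\]
So, for every input sequence at level $k$ and every $T$,
\begin{equation}\label{eq:energy}
\eta_k\|Y_T^k\|_2^2+\sum_{t\le T}(r_t^k)^2\le\sum_{t\le T}(y_t^k)^2 .
\end{equation}
Both $r^k=(r_t^k)_{t\le T}$ and $Y_T^k$ are linear functions of $y^k=(y_t^k)_{t\le T}$, with deterministic coefficients. By~\eqref{eq:energy}, their operator norms are at most $1$ and $\eta_k^{-1/2}$. The map $z\mapsto z-[z]_b$ is odd and $1$-Lipschitz. By induction on $k$, each $y^k$ is an odd $1$-Lipschitz function of $\xi=(\xi_t)_{t\le T}$, for the Euclidean norm.

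Using~\eqref{eq:energy} at time $t-1$, we see that the single number $r_t^k$ is an odd $\sqrt{\eta_k}$-Lipschitz function of $\xi$. It has mean zero, so Gaussian concentration gives
\[
\Pr[\,|r_t^k|\ge\gamma_k\,]\le2e^{-\gamma_k^2/(2\eta_k)}=2e^{-2q(k+1)}.
\]
Call this event $A_t^{k+1}$, and let $A_t^0$ be the sure event. Then $\Pr[A_t^k]\le2e^{-2qk}$ for all $k\ge0$. The complement of $A_t^k$ is an open set on which $y_t^k$ vanishes.

Write $F=\ip\theta{Y_T^k}=\sum_tb_ty_t^k$, where the $b_t$ are deterministic and $\sum_tb_t^2\le1/\eta_k$. Almost everywhere, the Jacobian of $\xi\mapsto y^k$ has operator norm at most $1$, and its row $t$ vanishes outside $A_t^k$. Therefore
\[
\|\nabla F\|_2^2\le\sum_tb_t^2\,\one_{A_t^k}.
\]
The triangle inequality in $L^{q/2}$ gives
\[
\big\|\,\|\nabla F\|_2\big\|_{L^q}^2\le\sum_tb_t^2\Pr[A_t^k]^{2/q}\le\frac{2e^{-4k}}{\eta_k}.
\]
Pisier's inequality~\cite{pisier} implies that $\|F-\EE F\|_{L^q}\le\frac\pi2\sqrt q\,\big\|\,\|\nabla F\|_2\big\|_{L^q}$ for a Lipschitz function of a standard Gaussian vector. Our $F$ is odd, so $\EE F=0$, and
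\[
\|\ip\theta{Y_T^k}\|_{L^q}\le2\sqrt2\,\pi\,\frac q\gamma\,\sqrt{k+1}\,(2e^{-2})^k .
\]
The sum over $k$ is at most $2\sqrt2\,\pi(1-2e^{-2})^{-2}q/\gamma<17q/\gamma$.
\end{proof}

Up to a small sampling error, the imbalance of a splitter is a conditional expectation of the Gaussian walk.

\begin{lemma}\label{lem:split}
For every fixed input sequence with $\|v_t\|_2\le1$, every $T$ and every unit vector $\theta$, the imbalance $X_T=\sum_{t\le T}(\chi_t-\lambda)v_t$ of a splitter satisfies $\|\ip\theta{X_T}\|_{L^q}\le Cq/\delta$.
\end{lemma}
\begin{proof}
For the analysis only, draw $\xi_t$ from $\mu_t$ after step $t$, using fresh randomness. The splitter never sees $\xi_t$. Condition on everything that precedes the toss of $\chi_t$, including $p_t$ and $\xi_1,\ldots,\xi_{t-1}$. Then $\chi_t-\lambda-p_t$ has mean zero, so the sign of $\xi_t$ is fair. It is also independent of $|\xi_t|$. Hence the $\xi_t$ are independent standard Gaussians, and Lemma~\ref{lem:gauss} applies to the corresponding $Y_T$.

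Let $H$ consist of all random choices made by the splitter in its first $T$ steps. Given $H$, the vector $(\xi_t)_{t\le T}$ has distribution $\mu_1\otimes\cdots\otimes\mu_T$. Since $\EE|N|=1/\sigma$, the mean of $\mu_t$ is $(\chi_t-\lambda-p_t)/\sigma$. Let $\bar c_t$ be the mean of $c_t$ under $\mu_1\otimes\cdots\otimes\mu_{t-1}$. By~\eqref{eq:Y},
\[
X_T=\sigma\,\EE[Y_T\mid H]+\sum_{t\le T}(p_t+\sigma\bar c_t)v_t .
\]
Take the inner product with $\theta$. Conditional expectation is a contraction on $L^q$, so the first term has norm at most $17\sigma^2q/\delta$.

The second term is a martingale when the splitter's draws are revealed one at a time. Step $t$ contributes $t^2$ increments, each of absolute value at most $2\delta/t^2$. The squares of these bounds sum to at most $4\delta^2\sum_tt^{-2}<1$. By the Azuma--Hoeffding inequality, the second term has $L^q$ norm $O(\sqrt q)$.
\end{proof}

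\begin{lemma}\label{lem:simulate}
There is a rule for the $(1+\beta)$ process whose placements have the same joint distribution as those of the tree process.
\end{lemma}
\begin{proof}
When a ball arrives, let every splitter compute, with fresh draws, the bias it would use if the ball reached it. These biases determine the probability $(1+z_i)/n$ that the ball would descend to bin $i$. We have $\sum_iz_i=0$.

Each child holds at least a third of the bins of its parent. So $1+z_i=\prod_S(1+\varepsilon_S)$, where $S$ runs over the internal nodes containing $i$ and $|\varepsilon_S|\le3\delta_S$. By~\eqref{eq:path}, $\sum_S|\varepsilon_S|\le\beta/4$. Hence $|z_i|\le e^{\beta/4}-1\le\beta/2$.

When two bins $(i,j)$ are offered, choose $i$ with probability $\frac12+\frac{z_i-z_j}{2\beta}\in[0,1]$. Bin $i$ then receives the ball with probability
\[
\frac{1-\beta}n+\frac{2\beta}{n^2}\sum_j\Big(\frac12+\frac{z_i-z_j}{2\beta}\Big)=\frac{1+z_i}n .
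\]
The splitters on the path to the receiving bin record the ball, with the bits dictated by that path. The others discard their computation. Given the past and the biases, this step has the same distribution as a step of the tree process.
\end{proof}

\begin{theorem}[$(1+\beta)$ gap]\label{thm:beta}
Let $n\ge2$, $D\ge1$, $0<\beta\le1$ and $q\ge2$. There is a rule for the $(1+\beta)$ process, depending on $q$, such that for every fixed sequence with $\|v_t\|_2\le1$, every $m$, every bin $i$ and every unit vector $\theta$,
\begin{equation}\label{eq:moment}
\big\|\ip\theta{L_i(m)-\bar L(m)}\big\|_{L^q}\le\frac{Cq}\beta .
\end{equation}
For $q=3\ln(nD)$, the rule satisfies
\[
\EE\Dev(L(m))\le\frac{C\ln(nD)}\beta,\qquad
\Pr\Big[\Dev(L(m))>\frac{C\ln(nD)}\beta\Big]\le(nD)^{-2}.
\]
It places ball $t$ with a number of real arithmetic operations and random draws that is polynomial in $n$, $D$ and $t$.
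\end{theorem}
\begin{proof}
By Lemma~\ref{lem:simulate}, it suffices to analyze the tree process. Let $M_S$ be the average load vector of the bins in $S$ after $m$ balls, and let $X_S$ be the imbalance of the splitter of $S$ at that time. For a child $S'$ of $S$,
\[
M_{S'}-M_S=\pm X_S/|S'|.
\]
Conditional on the randomness of the proper ancestors of $S$, the input to $S$ is a fixed sequence. Lemma~\ref{lem:split} therefore gives
\[
\|\ip\theta{M_{S'}-M_S}\|_{L^q}\le\frac{3}{|S|}\cdot\frac{Cq}{\delta_S}=\frac{144\,Cq}{\beta\sqrt{|S|}}.
\]
Summing along the path from the root to $i$ and using~\eqref{eq:path} proves~\eqref{eq:moment}.

Now take $q=3\ln(nD)$, which exceeds $2$, and let $B$ be the right side of~\eqref{eq:moment}. Summing over bins and coordinates gives $\EE\Dev(L(m))^q\le nD\,B^q$. Hence $\EE\Dev(L(m))\le e^{1/3}B$, and $\Pr[\Dev(L(m))>eB]\le nD\,e^{-q}=(nD)^{-2}$.

One evaluation of $c_t$ runs at most $t$ levels for $t$ steps and costs $O(t^2D)$ operations. Ball $t$ thus costs $O(nt^4D)$ operations in all.
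\end{proof}

\subsection{Lower Bound}

We adapt the scalar argument of~\cite{ptw}, which counts only the balls that have no choice.

\begin{proposition}\label{prop:lowbeta}
Let $n\ge2$, $D\ge1$ and $0<\beta\le1/2$. There is a finite sequence of unit coordinate vectors on which every rule has final gap at least $\ln(nD)/(128\beta)$ with probability at least $1/5$.
\end{proposition}
\begin{proof}
Put $\Lambda=\ln(nD)$. If $\Lambda/\beta<64$, a single ball suffices, since it gives gap at least $1/2$. Otherwise let $k=\lfloor\Lambda/(16\beta^2)\rfloor$, and present $nk$ copies of each coordinate vector. The average load in each coordinate is $k$.

Let $N_i^a$ count the balls of coordinate $a$ that come with a single sample, equal to $i$. It is binomial with $nk$ trials and success probability $p=(1-\beta)/n$. Consider the event $E_i^a=\{N_i^a\ge k+\lfloor\beta k\rfloor\}$. With success probability $p'=(1+\beta)/n$, this event would have probability at least $1/2$, because a binomial median is at least the floor of the mean. The likelihood ratio of the two distributions has second moment, under $p$, equal to
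\[
\Big(1+\frac{(p'-p)^2}{p(1-p)}\Big)^{nk}\le e^{16\beta^2k}\le nD .
\]
By Cauchy--Schwarz, $\Pr[E_i^a]\ge1/(4nD)$.

The counts $N_i^a$ are negatively associated~\cite{dr}. So none of the events occurs with probability at most $(1-1/(4nD))^{nD}\le e^{-1/4}<4/5$. If one occurs, the gap is at least $\lfloor\beta k\rfloor\ge\Lambda/(16\beta)-2\ge\Lambda/(32\beta)$.
\end{proof}

\section{Conclusions \& Future Work}

Against an oblivious adversary with bounded balls, the gap in multidimensional balanced allocation need not depend on the number of balls. With two choices, balls in $\mathcal B_f$ and polynomial dimension, it can be kept at $O(\ln\ln n+f)$. With $1+\beta$ choices, $\beta\le1/2$ and balls of Euclidean norm at most one, its optimal order is $\ln(nD)/\beta$.

Three questions remain open. First, in polynomial dimension our two theorems together give a two-choice gap of $O(\ln\ln n+\min\{f,\sqrt f\ln n\})$. We do not know whether $O(\ln\ln n+\sqrt f)$ is possible for every fixed sequence. Second, we have no efficient way to compute the decision tables of Theorem~\ref{thm:dom}. Third, both rules use the whole history. It would be useful to obtain the same bounds from a rule that reads only the current ball and data stored at the sampled bins.

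\begin{thebibliography}{99}\small
\bibitem{aden} I.~Aden-Ali. Optimal online discrepancy minimization in linear time. arXiv:2607.04388, 2026.
\bibitem{at-bf} D.~J.~Altschuler and K.~Tikhomirov. Online Beck--Fiala down to logarithmic sparsity. arXiv:2607.14238, 2026.
\bibitem{at-iid} D.~J.~Altschuler and K.~Tikhomirov. The threshold for online balancing of i.i.d.\ binary vectors. arXiv:2609.14975, 2026.
\bibitem{als} R.~Alweiss, Y.~P.~Liu and M.~Sawhney. Discrepancy minimization via a self-balancing walk. \emph{STOC}, 2021.
\bibitem{ansv} J.~Aru, B.~Narayanan, A.~Scott and R.~Venkatesan. Balancing sums of random vectors. \emph{Discrete Analysis}, 2018. arXiv:1610.05221.
\bibitem{abku} Y.~Azar, A.~Z.~Broder, A.~R.~Karlin and E.~Upfal. Balanced allocations. \emph{SIAM J. Comput.} 29, 1999.
\bibitem{ban} W.~Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. \emph{Random Structures Algorithms} 12, 1998.
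\bibitem{bjmss} N.~Bansal, H.~Jiang, R.~Meka, S.~Singla and M.~Sinha. Online discrepancy minimization for stochastic arrivals. \emph{SODA}, 2021.
\bibitem{bcsv} P.~Berenbrink, A.~Czumaj, A.~Steger and B.~V\"ocking. Balanced allocations: the heavily loaded case. \emph{SIAM J. Comput.} 35, 2006.
\bibitem{borell} C.~Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.} 12, 1974.
\bibitem{bm} A.~Z.~Broder and M.~Mitzenmacher. Multidimensional balanced allocations. \emph{SODA}, 2005.
\bibitem{ds} B.~Doerr and A.~Srivastav. Multicolour discrepancies. \emph{Combin. Probab. Comput.} 12, 2003.
\bibitem{dr} D.~Dubhashi and D.~Ranjan. Balls and bins: a study in negative dependence. \emph{Random Structures Algorithms} 13, 1998.
\bibitem{ercan} E.~Ercan. Vector balancing in convex order. arXiv:2609.38228, 2026.
\bibitem{hsk} B.~Hassibi, A.~H.~Sayed and T.~Kailath. $H^\infty$ optimality of the LMS algorithm. \emph{IEEE Trans. Signal Process.} 44, 1996.
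\bibitem{krr} J.~Kulkarni, V.~Reis and T.~Rothvoss. Optimal online discrepancy minimization. \emph{STOC}, 2024.
\bibitem{lss} Y.~P.~Liu, A.~Sah and M.~Sawhney. A Gaussian fixed point random walk. \emph{ITCS}, 2022.
\bibitem{ndb} A.~Narang, S.~Dutta and S.~Bhattacherjee. Multidimensional balanced allocation for multiple choice \& $(1+\beta)$ processes. arXiv:1111.0762, 2011.
\bibitem{ptw} Y.~Peres, K.~Talwar and U.~Wieder. Graphical balanced allocations and the $(1+\beta)$-choice process. \emph{Random Structures Algorithms} 47, 2015.
\bibitem{pisier} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math.\ 1206, 1986.
\bibitem{ssy} H.~J.~Sussmann, E.~D.~Sontag and Y.~Yang. A general result on the stabilization of linear systems using bounded controls. \emph{IEEE Trans. Automat. Control} 39, 1994.
\bibitem{tw07} K.~Talwar and U.~Wieder. Balanced allocations: the weighted case. \emph{STOC}, 2007.
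\bibitem{tw14} K.~Talwar and U.~Wieder. Balanced allocations: a simple proof for the heavily loaded case. \emph{ICALP}, 2014.
\bibitem{wengiel} N.~Wengiel. Online discrepancy of sparse random vectors over long horizons. arXiv:2610.34410, 2026.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:line}}\label{app:line}

Recall that $h=3\cdot10^{-6}$ and $\tau=100$. We have $e^h\le2$ and $-W\le(\ln\rho)'\le1$, and $W$ is nondecreasing. Hence, for $0\le z\le h$,
\begin{equation}\label{eq:shift}
\tfrac12W(s)\le W(s\pm z)\le2W(s),\qquad \rho(s+z)\le2\rho(s),\qquad \rho(s-z)\le e^{hW(s)}\rho(s).
\end{equation}

\paragraph{The first integral.}
Let $\omega=e^{-W/\tau}\rho$. The function $W$ is locally Lipschitz, with $0\le W'\le W$ almost everywhere. So $\omega$ is locally Lipschitz, with $|\omega'|\le(2W+1)\omega$ almost everywhere. Write $W=W(s)$. By~\eqref{eq:shift} and $h\le1/(4\tau)$, for almost every $z\in[-h,h]$,
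\[
|\omega'(s+z)|\le(4W+1)\,e^{-W/(2\tau)}\cdot2e^{hW}\rho(s)\le2(4W+1)e^{-W/(4\tau)}\rho(s)\le14\tau\rho(s).
\]
Since $\hat g\ge\check g$ and $\one_{\{W<\tau\}}\rho\le e\,\omega$,
\[
\int_{W<\tau}(\hat g-\check g)\rho\le e\int g(s)\big(\omega(s-h)-\omega(s+h)\big)\,ds\le28e\,h\tau\int|g|\rho .
\]
Here $28e\,h\tau<0.023<1/40$.

\paragraph{The second integral.}
The density $\rho$ is log-concave, so it tends to zero at both ends of the line. Integrating $-\rho'=(W-\alpha)\rho$ gives $\int W\rho=\alpha\le1$. By Markov's inequality, $\int_{W\ge\tau}\rho\le1/\tau$.

The function $\one_{\{W\ge\tau\}}$ is nondecreasing, and $\check g^-$ is nonincreasing. Chebyshev's integral inequality and~\eqref{eq:shift} give
\[
\int_{W\ge\tau}\check g^-\rho\le\frac1\tau\int\check g^-\rho=\frac1\tau\int g^-(s)\rho(s+h)\,ds\le\frac2\tau\int|g|\rho .
\]
Here $2/\tau=1/50<1/40$.

\paragraph{The third integral.}
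By~\eqref{eq:shift} and $2h\le1/16$,
\[
r(s-h)\rho(s-h)\le r(s-h)\,e^{2hW(s-h)}\rho(s)\le e^{1-\tau/16}\rho(s).
\]
Also $r\le e^{1-\tau/16}$ everywhere. Therefore
\[
\int r(\hat g^++g^-)\rho=\int g^+(s)\,r(s-h)\rho(s-h)\,ds+\int r\,g^-\rho\le e^{1-\tau/16}\int|g|\rho .
\]
Here $e^{1-\tau/16}<0.006<1/40$. \qed

\end{document}
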